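# Growth of Linear Constraints Under Repeated Transformation in Ordinary Petri Nets With Uncontrollable Transitions

Claude

*Autonomous unpublished manuscript*

*Abstract*—Wang, You, Zhou and Seatzu transform a linear constraint $\omega\cdot m\le k$ via one uncontrollable transition at a time. Their second step can produce a disjunction of conjunctions, and they leave the later steps open. This work determines how the number of conjunctions grows with $k$ for a fixed ordinary net and fixed weights. First, in the absence of self-loops, $r$ steps can be carried out with $O(k^{r-1})$ conjunctions. The exponent is optimal, even for acyclic nets. Second, with self-loops, the worst-case exponent for $r$ steps is $2^{\Theta(r)}$. Third, the worst-case exponent for the entire admissible-marking set of a net with $r$ uncontrollable transitions is $2^{\Theta(r)}$. This last lower bound needs no self-loops, and it survives the use of congruences and any constant loss in $k$. The nets with exponential exponents have exponentially many places. Finally, $r$ steps applied to a disjunction make at most $2^r$ of its constraints interact. This number is optimal, and no bound holds for the admissible-marking sets of one net with six uncontrollable transitions.

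## Glossary of Symbols

| | |
|---|---|
| $\mathbb N$ | $\{0,1,2,\dots\}$ |
| $N$, $[N]$ | an ordinary Petri net and its incidence matrix |
| $\mathcal M$ | the set of all markings of $N$ |
| $R(N,m)$ | the markings reachable from $m$ by uncontrollable transitions |
| $A(Q)$ | the admissible-marking set of a marking set $Q$ |
| $Q_t$, $Q_\sigma$ | the transforming marking set of $Q$ via a transition $t$, via a sequence $\sigma$ |
| $(\omega,k)$ | the linear constraint $\omega\cdot m\le k$ |
| $\mathcal L_k$, $\mathcal A_k$ | its legal-marking set and its admissible-marking set |
| $f(m)$ | the supremum of $\omega\cdot m'$ over $m'\in R(N,m)$ |
| $Q_{\vee(W)}$ | the markings that satisfy at least one constraint in $W$ |
| $\mathrm{size}(Q)$ | the least number of conjunctions whose disjunction describes $Q$ |

## I. INTRODUCTION

Many safety requirements for a discrete event system, such as the capacity of a buffer, are linear constraints on the markings of a Petri net [1]. When some transitions are uncontrollable, a supervisor must also avoid every marking from which those transitions alone can violate the constraint. The remaining markings are called admissible. Constraint transformation seeks a description of them by linear inequalities. Since the supervisor is built from this description, its size matters.

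Li and Wonham [2] decide admissibility by integer programming when the uncontrollable subnet is acyclic. Moody and Antsaklis [3] replace the given constraint by one stronger constraint, which may exclude admissible markings. Luo *et al.* [4] use disjunctions of constraints.

Wang *et al.* [5] show that the members of a disjunction cannot be transformed independently. They define the exact transformation via one transition and compute it in two cases. A single constraint becomes a disjunction of constraints [5, Theorem 7]. A disjunction becomes the union of its transformed members and of *complementary-marking sets*, each determined by a pair of members [5, Corollary 3]. The result is then a disjunction of $O(k)$ conjunctions. They leave its follow-up transformation open, and give two rules for ordering the transitions so that conjunctions are avoided where possible.

Ma *et al.* [6] give the closest negative result. They show that an admissible-marking set need not be a finite disjunction of linear constraints, and that its description can become very large, a phenomenon they call inflation. Some finite description can always be computed, because the inadmissible markings form an upward-closed set with a computable basis [7]. What remains is therefore a question of size. To our knowledge, matching upper and lower bounds on the number of conjunctions have not been given.

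Throughout, the net is ordinary, the net and the weights are fixed, and $k$ grows. The contributions are as follows.

1) In a net without self-loops, $r$ steps can be performed with $O(k^{r-1})$ conjunctions for one constraint and $O(k^r)$ for a disjunction. Both exponents are optimal. The lower bound concerns the admissible-marking set of an acyclic net with $3r-2$ places, so no priority rule or other transformation method avoids it.

2) With self-loops, $r$ steps need $O(k^{r2^{r-1}})$ conjunctions. For $r=2n+2$, the exponent can be at least $\binom{n}{\lfloor n/2\rfloor}$.

3) The admissible-marking set of any net with $r$ uncontrollable transitions needs $O(k^{6^r/2})$ conjunctions. For $r\ge6$, a net without self-loops needs $\Omega(k^{2^{r-7}})$, even if congruences and a constant loss in $k$ are allowed. This net and the one in 2) have $2^{\Theta(r)}$ places.

4) After $r$ steps, the pairs of [5, Corollary 3] are replaced by groups of at most $2^r$ constraints, and $2^r$ is optimal. For entire admissible-marking sets, one net with six transitions requires arbitrarily large groups.

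These counts concern disjunctions of conjunctions, the form produced in [5]. We also show that a third level of nesting reduces the result of any fixed number of steps to $O(k)$ inequalities, and that deeper nesting cannot improve this order in the worst case.

Section II fixes the notation. Section III treats repeated transformation without self-loops, and Section IV treats self-loops and cycles. Section V studies the interaction of constraints. Section VI gives two examples, and Section VII concludes.

## II. PRELIMINARIES

An ordinary Petri net is $N=(P,T,F)$, with all arcs of weight one. We write ${}^\bullet t$ and $t^\bullet$ for the input and output places of $t$, and $\mathcal M=\mathbb N^P$. A transition $t$ can fire at $m$ if every place of ${}^\bullet t$ is marked. Its firing adds the column $[N](\cdot,t)$, whose entries are in $\{-1,0,1\}$.

Controllable transitions do not affect any set studied here. We therefore delete them, so that *every transition is uncontrollable*. A place of ${}^\bullet t\cap t^\bullet$ forms a *self-loop* with $t$. A net is *pure* if it has no self-loop, and *acyclic* if it has no directed cycle. In particular, acyclic nets are pure.

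*Definition* 1 [5]: For $Q\subseteq\mathcal M$, let $A(Q)=\{m\mid R(N,m)\subseteq Q\}$. Let $Q_t$ consist of the markings of $Q$ that cannot leave $Q$ by firing only $t$. For a sequence $\sigma=t_1\cdots t_r$, in which transitions may repeat, let $Q_\sigma=(\cdots(Q_{t_1})_{t_2}\cdots)_{t_r}$.

A linear constraint $(\omega,k)$ has $\omega\in\mathbb N^P$ and $k\in\mathbb N$. We write $\mathcal L_k=\{m\mid\omega\cdot m\le k\}$ and
$$\mathcal A_k=A(\mathcal L_k)=\{m\mid f(m)\le k\},\qquad f(m)=\sup\{\omega\cdot m'\mid m'\in R(N,m)\}.$$

*Definition* 2: A *conjunction* is a finite system of strict or non-strict linear inequalities in $m$, with arbitrary real coefficients. We denote by $\mathrm{size}(Q)$ the least number of conjunctions such that a marking is in $Q$ exactly when it satisfies one of them.

The constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the net, the weights and $\sigma$, but not on the bounds of the constraints. Upper bounds are stated for $k\ge1$.

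Given $\sigma=t_1\cdots t_r$, a marking $m$ and $\lambda\in\mathbb Z^r$, put
$$m^{(i)}=m+\sum_{j\ge i}\lambda_j[N](\cdot,t_j).$$
Call $\lambda$ *feasible* if $\lambda\ge0$ and $t_r^{\lambda_r}\cdots t_1^{\lambda_1}$ can fire from $m$. The order of firing is the reverse of the order of transformation.

*Property* 1: We have $m\in Q_\sigma$ if and only if $m^{(1)}\in Q$ for every feasible $\lambda$. Moreover, $\lambda$ is feasible if and only if
$$\lambda\ge0\quad\text{and}\quad m^{(i)}\ge0\ \text{ for all } i,\tag{1}$$
$$\lambda_i>0\ \Rightarrow\ m^{(i)}(p)>0\quad\text{for all } i\text{ and all } p\in{}^\bullet t_i\cap t_i^\bullet.\tag{2}$$

*Proof*: The first claim follows from Definition 1 by induction on $r$. For the second, a block $t^n$ with $n>0$ can fire from a marking exactly when its result is nonnegative and the self-loop places of $t$ are marked. The block does not change those places. ∎

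*Property* 2: Let $N$ be acyclic. Number its transitions $t_1,\dots,t_r$ so that indices decrease along directed paths, and let $\sigma=t_1\cdots t_r$. Then every $\lambda\in\mathbb N^r$ with $m+[N]\lambda\ge0$ is feasible, and $A(Q)=Q_\sigma$ for every $Q$.

*Proof*: In $t_r^{\lambda_r}\cdots t_1^{\lambda_1}$, each place receives all its new tokens before it loses any. Hence (1) holds if the final marking is nonnegative. Every reachable marking is thus reached by a sequence of this form. ∎

## III. REPEATED TRANSFORMATION IN PURE NETS

### A. Follow-up Transformation

The next lemma certifies an optimal firing vector by a test set, in the sense of Graver [8]. It enumerates all but one coordinate of that vector and eliminates the last coordinate exactly.

*Lemma* 1: Let $E$ be an integer matrix with $s\ge1$ columns whose last column has entries in $\{-1,0,1\}$, and let $c\in\mathbb Z^s$. Let the vector $b(m)$ and the scalar $b_0(m)$ be affine in $m$, have integer coefficients, and be nonnegative on $\mathcal M$. Then
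$$Q=\{m\mid b_0(m)+c\cdot x\le k\ \text{ for all } x\in\mathbb N^s\text{ with } Ex\le b(m)\}$$
is described by a computable disjunction of $O(k^{s-1})$ conjunctions, each with $O(1)$ inequalities. The constants depend only on $E$ and $c$.

*Proof*: Include the inequalities $-x\le0$ in $Ex\le b(m)$. By a solution we mean an integer solution of this system. The zero vector is always a solution.

Prescribe a sign, $\ge0$ or $\le0$, for $c\cdot h$ and for each entry of $Eh$. The integer vectors $h$ with these signs form a monoid with a computable finite generating set, by Gordan's lemma. Let $G$ be the union of these sets over all choices of signs, and let $D$ bound the absolute values of their entries.

Every $h\in\mathbb Z^s$ is a sum of generators of one such monoid. For any subsum $h'$, each entry of $Eh'$ lies between zero and the corresponding entry of $Eh$. Hence, if $x$ and $x+h$ are solutions, so is $x+h'$. This has two consequences.

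First, a solution $x$ maximizes $c\cdot x$ if and only if $x+g$ is not a solution for any $g\in G$ with $c\cdot g>0$. Indeed, if $x+h$ is a better solution, one summand $g$ of $h$ has $c\cdot g>0$.

Second, suppose that $m\in Q$. Then an optimal solution exists, and its value lies between $0$ and $k$. Write it as a sum of generators of one monoid on which $c\cdot h\ge0$, and delete the summands with $c\cdot g=0$. At most $k$ summands remain. Their sum is an optimal solution with entries at most $Dk$.

Therefore $m\in Q$ if and only if some $x\in\{0,\dots,Dk\}^{s-1}\times\mathbb Z$ satisfies the following conditions:

a) $Ex\le b(m)$;

b) for each $g\in G$ with $c\cdot g>0$, some row $j$ has $(E(x+g))_j\ge b(m)_j+1$; and

c) $b_0(m)+c\cdot x\le k$.

Fix $x_1,\dots,x_{s-1}$, and fix the row $j$ for each $g$. There are $O(k^{s-1})$ choices. Each leaves $O(1)$ inequalities in $m$ and $x_s$.

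In a) and b), the coefficient of $x_s$ is $0$ or $\pm1$. Thus all lower and upper bounds on $x_s$ are integers at every marking, except possibly the one from c). A nonempty closed interval with an integer or infinite endpoint contains an integer. So an integer $x_s$ exists exactly when the inequalities without $x_s$ hold and every lower bound is at most every upper bound. This is one conjunction of $O(1)$ inequalities in $m$. ∎

*Theorem* 1: Let $N$ be a pure ordinary net and let $\sigma$ have length $r\ge1$.

1) $\mathrm{size}((\mathcal L_k)_\sigma)=O(k^{r-1})$.

2) If $W=\{(\omega_1,k_1),\dots,(\omega_n,k_n)\}$ and all $k_j\le k$, then $\mathrm{size}((Q_{\vee(W)})_\sigma)=O(k^r)$.

In both cases the conjunctions are computable and have $O(1)$ inequalities each.

*Proof*: Since $N$ is pure, feasibility is given by (1), whose coefficients are in $\{-1,0,1\}$. For 1), apply Lemma 1 with $x=\lambda$, $b_0(m)=\omega\cdot m$ and $c_i=\omega\cdot[N](\cdot,t_i)$.

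For 2), take $x=(\lambda,\zeta)$ and add to (1) the inequalities
$$\zeta\le\omega_j\cdot m^{(1)}+k-k_j,\qquad j=1,\dots,n.$$
A solution with $\zeta>k$ exists exactly when some feasible $\lambda$ leads to a marking that violates every constraint in $W$. Apply Lemma 1 with $s=r+1$, $b_0=0$ and $c\cdot x=\zeta$. ∎

For $r=1$, the two parts give the orders of growth of [5, Theorem 7] and [5, Corollary 3].

### B. Matching Lower Bound

We use a parity argument of the kind used by Jeroslow [9] for subsets of the cube.

*Lemma* 2: Let $K\subseteq\mathbb R^s$ be convex and let $y\mapsto m_y$ be an affine map into $\mathbb R^P$. Suppose that, for every integer $y\in K$, the vector $m_y$ is a marking, and that it belongs to $Q$ exactly when all entries of $y$ are odd. Then $\mathrm{size}(Q)$ is at least the number of points of $K$ with all entries odd.

*Proof*: Suppose that one conjunction in a description of $Q$ holds at $m_y$ and $m_{y'}$ for two distinct such points. Divide $y'-y$ by the greatest common divisor of its entries to obtain $u$. The integer point $y+u$ lies on the segment from $y$ to $y'$. By convexity, $m_{y+u}$ is a marking that satisfies the conjunction. However, $u$ has an odd entry, so $y+u$ has an even entry and $m_{y+u}\notin Q$. This is a contradiction. ∎

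*Definition* 3: For $r\ge2$, the net $N_r$ has transitions $t_1,\dots,t_r$ and the following $3r-2$ places.

| Place | Input transitions | Output transitions |
|---|---|---|
| $p_j$ $(1\le j\le r)$ | $t_{j+1},\dots,t_r$ | $t_1,\dots,t_j$ |
| $q_j$ and $q'_j$ $(1\le j<r)$ | $t_1,\dots,t_j$ | none |

Its constraint $(\omega,k)$ is $\sum_{j<r}(m(q_j)+m(q'_j))\le k$.

*Theorem* 2: The net $N_r$ is acyclic, and $\mathcal A_k=(\mathcal L_k)_{t_1\cdots t_r}$. With $b=\lfloor k/(4r-4)\rfloor$,
$$\mathrm{size}(\mathcal A_k)\ge\binom{b+r-2}{r-1}.$$
Hence $\mathrm{size}(\mathcal A_k)=\Theta(k^{r-1})$.

*Proof*: Indices decrease along directed paths, so Property 2 applies. Let
$$K=\{y\in\mathbb R^{r-1}\mid 0\le y_1\le\dots\le y_{r-1}\le2b\}.$$
Define
$$m_y(p_j)=y_j\ \ (j<r),\qquad m_y(p_r)=2b,\qquad m_y(q_1)=k+r-1-\sum_{j<r}(2b+y_j),$$
with all other places empty. Since $4b(r-1)\le k$, this is a marking for every integer $y\in K$.

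For a firing vector $\lambda$, let $\mu_j=\lambda_1+\dots+\lambda_j$. Place $p_j$ ends with $m_y(p_j)+\mu_r-2\mu_j$ tokens. By Property 2, the feasible vectors are those with
$$0\le\mu_1\le\dots\le\mu_r\le2b,\qquad 2\mu_j\le y_j+\mu_r\quad(j<r).$$
Such a vector increases $\omega\cdot m$ by $2\sum_{j<r}\mu_j$. We have $\mu_j\le b+\lfloor y_j/2\rfloor$ for $j<r$. These bounds are nondecreasing in $j$ and at most $2b$, so they are attained together with $\mu_r=2b$. Thus
$$f(m_y)=k+r-1-\sum_{j<r}\bigl(y_j-2\lfloor y_j/2\rfloor\bigr)=k+|\{j\mid y_j\text{ is even}\}|.\tag{3}$$
So $m_y\in\mathcal A_k$ exactly when all $y_j$ are odd. There are $\binom{b+r-2}{r-1}$ nondecreasing sequences of length $r-1$ over $\{1,3,\dots,2b-1\}$. Lemma 2 gives the lower bound, and Theorem 1 gives the upper bound. ∎

*Corollary* 1: Both exponents in Theorem 1 are optimal for every $r\ge1$.

*Proof*: Part 1) is covered by Theorem 2, the case $r=1$ being trivial. For part 2), use $N_{r+1}$. There $(\mathcal L_k)_{t_1}$ is the disjunction of the constraints $\omega\cdot m+2r\,m(p_j)\le k$ for $1\le j\le r+1$. The remaining $r$ steps turn it into a set of size $\Omega(k^r)$. ∎

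### C. Other Forms of the Transformed Result

The growth in Theorem 2 comes from rounding. It can be reduced by changing the form of the result or by accepting a small loss.

*Theorem* 3: Let $N$ be an ordinary net and let $\sigma$ be fixed.

1) The set $(\mathcal L_k)_\sigma$ is a disjunction of $O(1)$ conjunctions if these may contain congruences. Without congruences, it is a disjunction of conjunctions of disjunctions with $O(k)$ inequalities in total.

2) In $N_r$, every Boolean combination of linear inequalities that describes $\mathcal A_k$ contains at least $2\lfloor k/(4r-4)\rfloor$ distinct inequalities.

3) If $N$ is pure, there is $\delta\in\mathbb N$ such that, for every $k\ge\delta$, a disjunction of $O(1)$ linear constraints describes a set $Q$ with $(\mathcal L_{k-\delta})_\sigma\subseteq Q\subseteq(\mathcal L_k)_\sigma$.

*Proof*: 1) By Property 1, the relation $m\in(\mathcal L_k)_\sigma$ is definable in Presburger arithmetic. By quantifier elimination [10], it is a fixed finite union of sets of pairs $(m,k)$. Each of these sets is given by linear inequalities and by the residues of all variables modulo a fixed number. This proves the first claim.

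The complement of $(\mathcal L_k)_\sigma$ is upward closed, so it has finitely many minimal elements. Let $B(k)$ be their largest entry, or zero if there are none. This function is Presburger definable. Its graph is therefore semilinear, and $B(k)=O(k)$. Membership of $m$ is unchanged when its entries are truncated at $B(k)$.

Split into $2^{|P|}$ cases according to the places with $m(p)\ge B(k)$, and substitute $B(k)$ for those entries. For any other place, a residue condition excludes at most $B(k)$ values. Each value $j$ is excluded by the clause $m(p)<j\ \vee\ m(p)>j$.

2) Take the markings $m_y$ of Theorem 2 with $y=(j,\dots,j)$ for $j=0,\dots,2b$. They lie on a line, and by (3) their admissibility changes $2b$ times. An inequality changes its truth value at most once along a line.

3) Write (1) as $E\lambda\le b(m)$, $\lambda\ge0$, where each entry of $b(m)$ is an entry of $m$. Let $c$ be as in Theorem 1, and let $Y=\{y\ge0\mid yE\ge c\}$.

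If $Y$ is empty, Farkas' lemma gives an integer $\lambda\ge0$ with $E\lambda\le0$ and $c\cdot\lambda>0$. Then $(\mathcal L_k)_\sigma$ is always empty, and the empty disjunction suffices.

Otherwise, the real maximum of $c\cdot\lambda$ is the minimum of $y\cdot b(m)$ over the vertices $y$ of $Y$. By the proximity theorem of Cook *et al.* [11], each real optimum has an integer optimum within a distance that depends only on $E$. Hence the two maxima differ by at most a constant $\delta$. The disjunction of $\omega\cdot m+y\cdot b(m)\le k$ over the vertices, with denominators cleared, describes a suitable $Q$. ∎

*Remark*: Apply part 2) to $N_2$. One step on a disjunction of two constraints can then require a number of inequalities exponential in the binary length of $k$. The polynomial complexity noted after [5, Corollary 3] must thus be read with $k$ in unary.

## IV. NETS WITH SELF-LOOPS OR CYCLES

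### A. Self-loops

In a single step, a self-loop only changes one coefficient of the transformed constraint [5, Definition 7]. Over several steps, self-loops change the exponent.

*Theorem* 4: For any ordinary net and any $\sigma$ of length $r\ge1$, $\mathrm{size}((\mathcal L_k)_\sigma)=O(k^{r2^{r-1}})$.

*Proof*: For $S\subseteq\{1,\dots,r\}$, put $\lambda_i=0$ outside $S$. Add to (1) a variable $\zeta$ and the inequalities
$$\zeta\le\omega\cdot m^{(1)},\qquad \zeta\le m^{(i)}(p)+k\quad(i\in S,\ p\in{}^\bullet t_i\cap t_i^\bullet).$$
A solution with $\zeta>k$ satisfies (2) and leads outside $\mathcal L_k$. Conversely, a feasible $\lambda$ that leads outside $\mathcal L_k$ gives such a solution when $S$ is its support.

Thus $(\mathcal L_k)_\sigma$ is the intersection, over all $S$, of the sets of markings for which every solution has $\zeta\le k$. By Lemma 1, the set for $S$ has size $O(k^{|S|})$. The size of an intersection is at most the product of the sizes, and $\sum_S|S|=r2^{r-1}$. ∎

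In the next net, two transitions act on exponentially many pairs of places. The self-loops allow all pairs but one to be filled without limit, and the net chooses which pair is left.

*Definition* 4: Let $n\ge1$, and let $\mathcal S$ be the family of subsets of $\{1,\dots,n\}$ with $\lfloor n/2\rfloor$ elements. The net $N'_n$ has places $e,q,q',a_1,\dots,a_n$, and places $x_S,y_S$ for each $S\in\mathcal S$. Its $2n+2$ transitions are as follows.

| Transition | Input places | Output places |
|---|---|---|
| $u_i$ $(1\le i\le n)$ | $e$ | $a_i$ |
| $v_i$ $(1\le i\le n)$ | $a_i$ | $a_i$, and $x_S,y_S$ for all $S$ with $i\notin S$ |
| $w$ | all $x_S$ | all $y_S$, and $q$ |
| $w'$ | all $x_S$ and all $y_S$ | $q'$ |

Its constraint is $m(q)+3m(q')\le k$.

*Theorem* 5: In $N'_n$, we have $\mathcal A_k=(\mathcal L_k)_\sigma$ for $\sigma=w'w\,v_1\cdots v_n\,u_1\cdots u_n$, and
$$\mathrm{size}(\mathcal A_k)\ge\lfloor k/12\rfloor^{\binom n{\lfloor n/2\rfloor}}.$$

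*Proof*: Any firing sequence can be rearranged into blocks in the reverse order of $\sigma$. In that order each place receives all its new tokens before it loses any, and $u_i$ fires before $v_i$. Hence $\mathcal A_k=(\mathcal L_k)_\sigma$.

Let $b=\lfloor k/6\rfloor$. For $h\in[0,b]^{\mathcal S}$, define
$$m_h(e)=\lfloor n/2\rfloor,\quad m_h(x_S)=2b+h_S,\quad m_h(y_S)=2b-2h_S,\quad m_h(q)=k+1-6b,$$
with all other places empty. For integer $h$, this marking is inadmissible exactly when the weighted sum can increase by at least $6b$.

Consider a firing sequence from $m_h$ in which $w$ and $w'$ fire $\lambda$ and $\lambda'$ times. At most $\lfloor n/2\rfloor$ of the places $a_i$ become marked. Choose $S\in\mathcal S$ containing their indices. Then $x_S$ and $y_S$ receive no token from any $v_i$, so
$$\lambda+\lambda'\le2b+h_S,\qquad\lambda'-\lambda\le2b-2h_S.$$
The increase is $\lambda+3\lambda'=2(\lambda+\lambda')+(\lambda'-\lambda)\le6b$. Equality forces $2\lambda=3h_S$, so $h_S$ must be even.

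Conversely, suppose that some $h_S$ is even. Fire $u_i$ for all $i\in S$. Every other $S'\in\mathcal S$ misses some $i\in S$, so $v_i$ can fill $x_{S'}$ and $y_{S'}$ as much as needed. Then fire $w$ exactly $3h_S/2$ times and $w'$ exactly $2b-h_S/2$ times. The increase is $6b$.

Thus $m_h\in\mathcal A_k$ exactly when all $h_S$ are odd. The interval $[0,b]$ contains at least $\lfloor k/12\rfloor$ odd integers, and Lemma 2 applies. ∎

*Remark*: By Theorems 4 and 5, the worst-case exponent for $r$ steps is $2^{\Theta(r)}$. Exponentially many places are necessary for this, since the truncation in the proof of Theorem 3 gives $\mathrm{size}((\mathcal L_k)_\sigma)=O(k^{|P|})$.

### B. Cycles

With longer cycles, the boundary of $\mathcal A_k$ can contain a piece of a paraboloid. Congruences and small losses then cease to help. The next net moves tokens back and forth in rounds, as in the example of Hopcroft and Pansiot [12]. The amount moved is limited by exponentially many places that are refilled at different rates.

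*Definition* 5: Let $d\ge0$ and $J=2^d$. Put $w_0=1$ and $w_l=2^{l-1}$ for $1\le l\le d$, so that $w_l=w_0+\dots+w_{l-1}$. For each $j\in\{0,\dots,J\}$, choose $D_j\subseteq\{0,\dots,d\}$ with $\sum_{l\in D_j}w_l=j$. The net $N''_d$ has places $c_1,\dots,c_4$, $e,u,z$, $g_1,\dots,g_d$ and $s_0,\dots,s_J$. Its $d+6$ transitions are as follows.

| Transition | Input places | Output places |
|---|---|---|
| $\tau_0$ | $c_1,e$ | $c_2$, $g_1,\dots,g_d$, and all $s_j$ with $0\in D_j$ |
| $\tau_l$ $(1\le l\le d)$ | $g_l$ | $g_{l+1},\dots,g_d$, and all $s_j$ with $l\in D_j$ |
| $\alpha$ | $c_2,s_0,\dots,s_J$ | $c_3,u,z$ |
| $\alpha'$ | $c_3$ | $c_2$ |
| $\beta$ | $c_2$ | $c_1$ |
| $\gamma$ | $c_1,u$ | $c_4,s_0,\dots,s_J$ |
| $\gamma'$ | $c_4$ | $c_1$ |

This net is pure and ordinary. Its constraint is $m(z)\le k$.

*Lemma* 3: Let $m(c_1)=1$, $m(e)=n$ and $m(s_j)=y_j$, with all other places empty except possibly $z$. Let $0\le n'\le n$. Over the firing sequences in which $\tau_0$ fires exactly $n'$ times, the largest number of tokens added to $z$ is
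$$\sum_{i=1}^{n'}\ \min_{0\le j\le J}(y_j+ij).$$

*Proof*: Write $\#t$ for the number of firings of $t$ so far. Place $g_l$ gives $\#\tau_l\le\#\tau_0+\dots+\#\tau_{l-1}$. By induction, $\#\tau_l\le w_l\,\#\tau_0$. Places $s_j$ and $u$ together hold
$$y_j+\sum_{l\in D_j}\#\tau_l\ \le\ y_j+j\,\#\tau_0$$
tokens.

There is always exactly one token in $c_1,\dots,c_4$. Hence $\alpha$ fires only after a firing of $\tau_0$ and before the next firing of $\beta$, and $\gamma$ cannot fire in such an interval. In the $i$th interval each firing of $\alpha$ adds a token to $u$, and none is removed. So $\alpha$ fires at most $\min_j(y_j+ij)$ times in it.

To attain the bound, begin round $i$ with $\tau_0\tau_1^{w_1}\cdots\tau_d^{w_d}$, after which $s_j$ holds $y_j+ij$ tokens. Repeat $\alpha\alpha'$ as long as possible, fire $\beta$, and repeat $\gamma\gamma'$ until $u$ is empty. ∎

The next proof uses a midpoint argument, as Lubin *et al.* [13] do for mixed-integer formulations.

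*Theorem* 6: In $N''_d$, let $0\le\delta\le k$ be integers and let $\mathcal A_{k-\delta}\subseteq Q\subseteq\mathcal A_k$. Then
$$\mathrm{size}(Q)\ge\frac1{J!}\left(\frac{k-\delta}{16J(\delta+2)}\right)^{J/2}.$$
If conjunctions may also contain linear congruences with arbitrary moduli, the bound holds after division by $2^{|P|}$.

*Proof*: Let $q=\lfloor\sqrt{\delta/2}\rfloor+1$, so that $2q^2>\delta$ and $q^2\le\delta+2$. Put
$$b=\left\lfloor\frac1{4q}\sqrt{\frac{k-\delta}J}\right\rfloor,\qquad n=4qb.$$
For integers $n\ge x_1\ge\dots\ge x_J\ge0$, take a marking as in Lemma 3 with $y_j=\sum_{l>j}x_l$. Since the $x_l$ are ordered, $\min_j(y_j+ij)=\sum_l\min(i,x_l)$. Therefore
$$f(m)=m(z)+\sum_{l=1}^J\varphi(x_l),\qquad\varphi(x)=\sum_{i=1}^n\min(i,x)=nx-\frac{x(x-1)}2.\tag{4}$$

Now let every $x_l$ be a multiple of $4q$, and put $m(z)=k-\delta-\sum_l\varphi(x_l)$. This is nonnegative because $\varphi(x_l)\le n^2$ and $Jn^2\le k-\delta$. We obtain a set $X\subseteq\mathcal A_{k-\delta}$ with
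$$|X|=\binom{b+J}J\ge\frac{(b+1)^J}{J!}\ge\frac1{J!}\left(\frac{k-\delta}{16J(\delta+2)}\right)^{J/2}.$$

Let $m,m'\in X$ come from $x\ne x'$. All $x_l$, $x'_l$, $\varphi(x_l)$ and $\varphi(x'_l)$ are even. Hence $(m+m')/2$ is a marking to which (4) applies, and
$$f\Bigl(\frac{m+m'}2\Bigr)=k-\delta+\frac18\sum_l(x_l-x'_l)^2\ge k-\delta+2q^2>k.$$
So the midpoint is outside $Q$. A conjunction in a description of $Q$ can therefore hold at only one point of $X$.

Finally, the integer solutions of a solvable system of congruences form a coset of a subgroup $\Gamma$ of $\mathbb Z^P$, and $|\Gamma/2\Gamma|\le2^{|P|}$. Among more than $2^{|P|}$ points of the coset, two differ by an element of $2\Gamma$, and their midpoint is in the coset. Hence a conjunction with congruences holds at no more than $2^{|P|}$ points of $X$. ∎

*Remark*: With $r=d+6$ transitions and constant $\delta$, the bound is $\Omega(k^{2^{r-7}})$. For $\delta=\lfloor\varepsilon k\rfloor$ with $1/k\le\varepsilon\le1/2$, it is $\Omega((1/\varepsilon)^{2^{r-7}})$. Thus a relative loss in $k$ also leaves an exponential exponent.

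### C. Upper Bound for All Ordinary Nets

The next lemma is Rackoff's argument [14], with the graded thresholds of Künnemann *et al.* [15] and the induction on rank of Czerwiński *et al.* [16]. We prove it only to have the exponent in the form needed here.

*Lemma* 4: In an ordinary net with $r\ge1$ transitions, there is $\ell=O(k^{2^{r-1}})$ such that every marking outside $\mathcal A_k$ reaches a marking outside $\mathcal L_k$ in at most $\ell$ firings.

*Proof*: Put $K=k+1$. An illegal marking remains illegal when truncated at $K$. It is thus enough to bound the length of a shortest sequence that covers a marking $v$ with entries at most $K$, that is, reaches some $m'\ge v$. Define
$$\ell_0=0,\qquad\ell_g=|P|^g\prod_{i=0}^{g-1}(\ell_i+K)+\ell_{g-1}.$$
Then $\ell_g=O(K^{2^{g-1}})$ for $g\ge1$.

We prove the following claim by induction on $g$. Let the rows of $[N]$ indexed by $I\subseteq P$ have rank $g$. In the net restricted to $I$, every marking that can cover $v|_I$ can do so in at most $\ell_g$ firings. For $g=0$ the marking never changes, so the claim holds.

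Let $g\ge1$. Call a marking $x$ on $I$ *thin* if there are places $p_1,\dots,p_g$ with independent rows such that $x(p_i)<\ell_{i-1}+K$ for all $i$. The values on such places determine a marking among those reachable from a given one. Hence at most $\ell_g-\ell_{g-1}$ thin markings are reachable from any marking.

Suppose that $x$ is not thin and can cover $v|_I$. Choose $p_1,p_2,\dots$ greedily until the choice of some $p_i$ fails. Then $I'=\{p\in I\mid x(p)<\ell_{i-1}+K\}$ has rank at most $i-1$. By induction, a sequence of length at most $\ell_{i-1}$ covers $v|_{I'}$ in the net restricted to $I'$. During this sequence every place of $I\setminus I'$ keeps at least $K$ tokens. So the sequence can fire from $x$ and covers $v|_I$.

A shortest covering sequence repeats no marking. Within $\ell_g-\ell_{g-1}$ firings it either ends or reaches a marking that is not thin, after which $\ell_{g-1}$ firings suffice. This proves the claim. Take $I=P$ and $\ell=\ell_r$. ∎

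*Theorem* 7: In any ordinary net with $r\ge1$ transitions, $\mathrm{size}(\mathcal A_k)=O(k^{6^r/2})$.

*Proof*: Group the places by their rows of $[N]$. There are at most $3^r$ classes. With $\ell$ as in Lemma 4, let the *profile* of $m$ record, for each class $C$, the number
$$\mu_C=\min\bigl(\ell,\ \min_{p\in C}m(p)\bigr)$$
and the set of places of $C$ that hold exactly $\mu_C$ tokens. There are at most $2^{|P|}(\ell+1)^{3^r}$ profiles. The markings with a given profile are described by a conjunction of conditions $m(p)=\mu_C$ and $m(p)>\mu_C$.

A place $p\in C$ with $m(p)>\mu_C$ is never empty during the first $\ell$ firings. If $\mu_C=\ell$, this is immediate. Otherwise, $p$ always holds more tokens than some other place of $C$.

Hence the profile determines which sequences of length at most $\ell$ can fire. It therefore determines the largest increase $\Delta$ of $\omega\cdot m$ over these sequences. By Lemma 4, a marking with this profile is admissible exactly when $\omega\cdot m\le k-\Delta$. One conjunction per profile suffices, and $3^r2^{r-1}=6^r/2$. ∎

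## V. CONSTRAINTS THAT MUST BE TRANSFORMED TOGETHER

In [5, Corollary 3], each marking of the transformed result is accounted for by one or two members of the disjunction. This section gives the corresponding number for $r$ steps. We use Doignon's theorem [17]: a finite family of convex sets in $\mathbb R^r$ has a common integer point if every subfamily with at most $2^r$ members has one.

*Theorem* 8: For any ordinary net, any finite nonempty set $W$ of linear constraints and any $\sigma$ of length $r\ge1$,
$$(Q_{\vee(W)})_\sigma=\bigcup_{W'\subseteq W,\ |W'|\le2^r}(Q_{\vee(W')})_\sigma.$$
The number $2^r$ cannot be decreased, even for acyclic nets.

*Proof*: The inclusion $\supseteq$ follows from Property 1. For the converse, fix a marking $m$ outside the right-hand side. Let $H$ be the convex hull of its feasible vectors.

Every integer point $\lambda$ of $H$ is feasible. To see this, write $\lambda$ as a convex combination of feasible vectors with positive coefficients. Condition (1) is linear, so it holds. If $\lambda_i>0$, one of these vectors has a positive $i$th entry, and hence $m^{(i)}(p)>0$ on the self-loop places of $t_i$. The others have $m^{(i)}(p)\ge0$. So (2) holds as well.

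For each constraint in $W$, consider the convex set of those $\lambda\in H$ for which $m^{(1)}$ violates it. By the choice of $m$, any $2^r$ or fewer of these sets have a common integer point. By Doignon's theorem, all of them do. That point is feasible, so $m\notin(Q_{\vee(W)})_\sigma$.

For optimality, let $t_i$ move a token from $p_i$ to $q_i$, for $1\le i\le r$, and let $m=p_1+\dots+p_r$. For each $S\subseteq\{1,\dots,r\}$, put into $W$ the constraint
$$\sum_{i\in S}m(p_i)+\sum_{i\notin S}m(q_i)\le0.$$
The marking reached by firing exactly the transitions indexed by $S$ satisfies the constraint for $S$ and no other. Hence, for $\sigma=t_1\cdots t_r$, we have $m\in(Q_{\vee(W')})_\sigma$ exactly when $W'=W$. ∎

*Theorem* 9: In the six-transition net $N''_0$, for every $n\ge1$ there are a set $W$ of $n+1$ linear constraints and a marking $m_0\in A(Q_{\vee(W)})$ such that $m_0\notin A(Q_{\vee(W')})$ for every proper subset $W'$ of $W$.

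*Proof*: Let $m_0=c_1+ne+ns_0$. For $j=0,\dots,n$, let the $j$th constraint be
$$2m(z)+(2j+1)m(e)\le j(j+1)+(2j+1)(n-j).$$
By Lemma 3, a reachable marking with $m(e)=n-i$ has $m(z)\le i(i+1)/2$. It therefore satisfies the $i$th constraint, so $m_0\in A(Q_{\vee(W)})$.

Lemma 3 also gives a reachable marking with $m(e)=n-i$ and $m(z)=i(i+1)/2$. There the left side of the $j$th constraint exceeds its right side by $(i-j)^2$. Only the $i$th constraint holds, so it cannot be omitted. ∎

## VI. EXAMPLES

**Example 1:** The net $N_3$ has seven places and three transitions, and its transformation takes one step more than [5] provides in general. Let $k=24$. Write markings as $(m(p_1),m(p_2),m(p_3),m(q_1))$, with the other places empty.

By (3), the markings $(1,1,6,12)$ and $(1,3,6,10)$ are admissible. Their midpoint $(1,2,6,11)$ is not, because $t_3^2t_2t_1^3$ adds 14 tokens to the counted places and brings their total to 25. So the two admissible markings need different conjunctions. Theorem 2 gives six such markings in all. For $k=8000$, the same net needs at least $\binom{1001}2=500{,}500$ conjunctions.

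**Example 2:** The net $N'_{10}$ has 22 transitions, and its only directed cycles are ten self-loops. Its admissible-marking set is obtained in 22 steps. By Theorem 5, it needs at least $\lfloor k/12\rfloor^{252}$ conjunctions. By Theorem 1, 22 steps in any pure net need only $O(k^{21})$.

## VII. CONCLUSION

The transformation of [5] can be continued for any number of steps. In pure ordinary nets, each step after the first costs exactly one power of $k$ in the worst-case number of conjunctions. With self-loops, the worst-case exponent is exponential in the number of steps. For the entire admissible-marking set of a net with cycles, it is exponential in the number of uncontrollable transitions, even with congruences and a constant loss in $k$.

The bases of these two exponentials are not determined here. Our bounds place the first between $\sqrt2$ and $2$, and the second between $2$ and $6$.
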